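# Multi-dimensional Distributional Reinforcement Learning with a Convex Wasserstein Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

Quantile regression fits $N$ particles to a scalar return distribution by descending a convex loss on single samples. Sun et al. (2024) left open whether it extends to $d$-dimensional returns. We show that it does. Our *tilted Wasserstein loss* is convex, has unbiased one-sample subgradients, costs $O(Nd)$ per sample, and needs no prescribed support. For $N=m^d$ and every target supported in a cube of side $D$, the 1-Wasserstein error of the particles, in the maximum norm, is at most the excess risk plus $dDN^{-1/d}$. This order in $N$ is optimal. For a fixed target, a randomized version has an exponent governed by the intrinsic dimension. Convexity gives a finite-sample bound for temporal-difference learning with a target network, bounded rewards and independent on-policy transitions. The bound covers tabular models and, up to an approximation error, linear models. Finally, we prove that for $d\ge2$, particles that separately minimize positive, convex, homogeneous losses of their own residuals have a worst-case error bounded below uniformly in $N$.

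## 1 Introduction

Distributional reinforcement learning (RL) estimates the law of the return [2]. Its Bellman operator contracts the Wasserstein distance, but sample gradients of that distance are biased [3]. For scalar rewards, QR-DQN [4] avoids the bias through the quantile loss. This loss is convex, it is evaluated on one sample, it has no built-in length scale, and its minimizers approximate the target at the best possible Wasserstein rate.

**Limitations of Existing Multi-dimensional Losses.** For vector rewards, the losses in use each give up one of these properties. Categorical methods fix the support in advance [7]. Particle methods use maximum mean discrepancy (MMD) [6], Sinkhorn divergence [1] or sliced divergences [8], which are not convex in the particles. Wiltzer et al. [7] name this non-convexity as the obstacle to analyzing particle temporal-difference (TD) learning.

Sun et al. [1, Sections 1 and 5.3] motivate their Sinkhorn algorithm by the lack of a multi-dimensional counterpart of quantile regression, and they pose its existence as an open question. We read the question in the sense in which QR-DQN answers it for $d=1$:

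*Is there a convex, scale-free, one-sample loss whose minimizing particles approximate every bounded $d$-dimensional law at the optimal Wasserstein rate?*

**Motivation of the Tilted Loss.** A divergence between distributions cannot serve. If a convex risk is invariant under permutations of the particles, averaging a minimizer over all permutations gives a minimizer in which all particles coincide. The particles must therefore carry labels, as they carry quantile levels in QR-DQN.

The Wasserstein distance is a *minimum*, over couplings, of functions that are convex in the particles. We take the *maximum* over couplings instead, which preserves convexity. We then add a linear tilt that rewards correlation between the label and the target. The tilt keeps the maximizing coupling nearly monotone, and under a nearly monotone coupling most labels receive a small region of the target.

**Contributions.**

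**(1) Loss.** We answer the question affirmatively in every dimension, with no regularity assumption on the bounded target (Theorem 1 and Corollary 1). With random labels, the error adapts to the intrinsic dimension of a fixed target (Theorem 2).

**(2) Algorithm.** We prove a global finite-sample bound for on-policy particle TD learning with a target network, independent transitions and linear features (Theorem 3).

**(3) Impossibility.** The quantile loss treats each particle separately, while ours couples them. For $d\ge2$, we prove that no separable convex homogeneous loss of the residuals can be accurate (Theorem 4).

## 2 Preliminary Knowledge

### 2.1 Distributional Reinforcement Learning

Let $\mathcal X$ be a finite set of state–action pairs and fix a policy $\pi$. A transition from $x$ produces a reward $r\in[0,1]^d$ and a next pair $x'$. Let $\gamma\in[0,1)$ be the discount factor and $H=1/(1-\gamma)$.

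For a collection of laws $\eta=(\eta(x))_x$, the law $(\mathfrak T^\pi\eta)(x)$ is that of $r+\gamma Z$, where $Z\sim\eta(x')$ given the transition. The return distribution $\eta^\pi$ is the fixed point of $\mathfrak T^\pi$ and is supported in $[0,H]^d$.

### 2.2 Transport Costs and One-sample Losses

**Optimal Transport.** The distance $W_1(\mu,\nu)$ is the minimum of $\mathbb E\|X-Y\|$ over couplings of $\mu$ and $\nu$. The maximal correlation $\mathrm{MC}(\mu,\nu)$ is the maximum of $\mathbb E\langle X,Y\rangle$ over the same couplings.

We use Kantorovich duality [18, Chapter 1]. If $\mu,\nu$ are laws on compact metric spaces $K',K$ and $c$ is continuous on $K'\times K$, then

$$\max_{X\sim\mu,\,Y\sim\nu}\mathbb E\,c(X,Y)=\min_{\psi\in C(K)}\Big\{\int\psi\,d\nu+\int\max_{y\in K}\big[c(x,y)-\psi(y)\big]\,d\mu(x)\Big\},\tag{1}$$

and both extrema are attained.

**One-sample Losses.** A loss $L(\cdot\,;y)$ has risk $\mathbb E_{Y\sim\nu}L(\cdot\,;Y)$. Its *excess risk* is the risk minus the minimal risk. For a convex loss, a subgradient at one sample is an unbiased estimate of a subgradient of the risk. The scalar quantile loss at level $\tau$ is proportional to $|z|+(2\tau-1)z$, where $z=y-\theta$ is the residual.

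**Notations.** We write $\|\cdot\|$ for the maximum norm and $|\cdot|$ for the Euclidean norm. Using the latter in $W_1$ costs a factor of at most $\sqrt d$. Cubes are closed and axis-parallel, with positive side length. The standard basis is $e_1,\dots,e_d$. For $N$ points $\theta=(\theta_i)$ in $\mathbb R^d$, we set $\mu_\theta=\frac1N\sum_i\delta_{\theta_i}$.

## 3 Related Work

**(1) Distributional RL.** Rowland et al. [5] prove convergence of scalar quantile TD learning. For vector rewards, Wiltzer et al. [7] analyze categorical TD learning and a randomized particle dynamic program. Debes and Tuytelaars [8] identify sliced divergences with unbiased gradients. Hong et al. [9] give statistical guarantees for fitted evaluation in which each fitting problem is solved exactly. Our concern is a particle fitting problem that stochastic gradients provably solve.

**(2) Multivariate Quantiles.** Geometric quantiles [10] minimize the convex losses $|z|+\langle u,z\rangle$ with $|u|<1$, and they determine the distribution [11]. Theorem 4 shows that they nevertheless cannot be used as particles.

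The closest earlier work is the vector quantile regression of Carlier, Chernozhukov and Galichon [12], which defines quantiles by maximal correlation with a reference law. Without its particles, our loss is the semi-discrete dual of that correlation problem, whose stochastic optimization is studied in [13]. That dual learns potential values. We add free particles while keeping joint convexity, and we bound their Wasserstein error for arbitrary bounded targets.

**(3) Tools.** Comparing measures through a common reference is the idea of linear optimal transport [14]. Adding a cost inside a maximum of scores is familiar from structured prediction [15]. The bounded variation of gradients of convex functions, which we use in discrete form, also underlies the stability results of [17]. The existence of equally weighted approximations with error $O(N^{-1/d})$ is known [16]. Our contribution is to obtain them from a convex one-sample loss.

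## 4 Distributional RL with the Tilted Wasserstein Loss

### 4.1 The Loss and Its Approximation Properties

Fix *labels* $u_1,\dots,u_N\in\mathbb R^d$, which are never trained. Each particle $\theta_i\in\mathbb R^d$ has a trainable *offset* $b_i\in\mathbb R$. The tilted Wasserstein loss is

$$L(\theta,b;y)=\max_i\big\{\|y-\theta_i\|+\langle u_i,y\rangle-b_i\big\}-\frac1N\sum_i\big(\langle u_i,y\rangle-b_i\big).\tag{2}$$

Up to a constant that does not depend on $(\theta,b)$, its risk under $\nu$ is

$$\mathcal U_\nu(\theta,b)=\mathbb E\max_i\big\{\|Y-\theta_i\|+\langle u_i,Y\rangle-b_i\big\}+\frac1N\sum_ib_i-\mathrm{MC}(\mu_u,\nu).$$

Write $\Delta(\nu)=\min\mathcal U_\nu$. The excess risk is then $\mathcal E_\nu=\mathcal U_\nu-\Delta(\nu)$.

**Proposition 1.** *Take any labels and any compactly supported law $\nu$.*

*(a) The loss is convex in $(\theta,b)$ and has, at every point, a subgradient of Euclidean norm at most $\sqrt2$. Its risk attains its minimum.*

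*(b) Let $a>0$ and $r\in\mathbb R^d$. Replacing $y,\theta_i,b_i$ by $ay+r,\ a\theta_i+r,\ ab_i+\langle u_i,r\rangle$ multiplies the loss by $a$.*

*(c) With the maximum taken over couplings of a uniform index $I$ and $Y\sim\nu$,*

$$\min_b\,\mathcal U_\nu(\theta,b)=\max_{(I,Y)}\mathbb E\big[\|Y-\theta_I\|+\langle u_I,Y\rangle\big]-\mathrm{MC}(\mu_u,\nu).\tag{3}$$

*(d) For all $(\theta,b)$, we have $W_1(\mu_\theta,\nu)\le\mathcal U_\nu(\theta,b)=\mathcal E_\nu(\theta,b)+\Delta(\nu)$.*

The proof is in Appendix A. By (d), $\mathcal U_\nu$ is a convex upper bound on the Wasserstein distance. The next theorem shows that one choice of labels makes the minimum of this bound small for all targets at once.

**Theorem 1.** *Let $N=m^d$ and $s\ge1$. Use the grid labels $u_i=si$, indexed by $i\in\{0,\dots,m-1\}^d$. If $\nu$ is supported in a cube of side $D$, then $\Delta(\nu)\le dDN^{-1/d}$. Hence, for all $(\theta,b)$,*

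$$W_1(\mu_\theta,\nu)\le\mathcal E_\nu(\theta,b)+dDN^{-1/d}.\tag{4}$$

*If $\nu$ is uniform on the cube, every law with at most $N$ atoms is at $W_1$ distance at least $DN^{-1/d}/4$ from it.*

*Proof Sketch.* Take the convex dual potential for $\mathrm{MC}(\mu_u,\nu)$ and use its finite differences as particles. The term $\|y-\theta_i\|$ can be paid for by shifting the label along a coordinate axis. This costs a second difference of the potential, and second differences telescope along grid lines. See Appendix B.

The loss does not depend on the position or the size of the cube. Also, (4) applies to every parameter value, so an optimization error passes to $W_1$ with constant one.

**Consistency with Scalar Quantile Regression.** Take $d=1$ and $s=2$, and put $c(i,y)=|y-\theta_i|+2iy$. The difference $c(i+1,y)-c(i,y)$ is nondecreasing in $y$. The monotone coupling therefore attains both maxima in (3), and

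$$\min_b\,\mathcal U_\nu(\theta,b)=\sum_{i=0}^{N-1}\int_{i/N}^{(i+1)/N}\big|F_\nu^{-1}(t)-\theta_i\big|\,dt.$$

For sorted particles, this equals $W_1(\mu_\theta,\nu)$. Its minimizers are the quantiles at levels $(i+\frac12)/N$, exactly those learned by QR-DQN.

**Removing the Offsets.** Join $0$ to each grid index $i$ by raising the first coordinate in unit steps, then the second, and so on. Let $b_i(\theta)$ be $s$ times the sum of $\theta_{kj}$ over the steps $k\to k+e_j$ of this path.

**Corollary 1.** *Use the grid labels with $s=2(d+1)$. Then $L(\theta,b(\theta);y)$ is a function of the residuals $(y-\theta_i)_i$ alone. This function is convex, positively homogeneous of degree one, and positive away from zero. If $\nu$ is supported in a cube of side $D$, then $W_1(\mu_\theta,\nu)$ is at most the excess risk of this loss plus $2dDN^{-1/d}$.*

Table 1 compares the resulting loss with existing choices.

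| Loss | Dimension | Convex | Learned locations | Remark |
|---|---|---|---|---|
| Quantile [4] | $1$ | yes | yes | error $O(N^{-1})$ |
| Categorical MMD [7] | any | yes | no | support fixed in advance |
| Particle MMD, Sinkhorn, sliced [6, 1, 8] | any | no | yes | symmetric in the particles |
| Geometric quantile [10] | $\ge2$ | yes | yes | error does not vanish (Theorem 4) |
| Tilted Wasserstein | any | yes | yes | error $O(N^{-1/d})$ |

*Table 1: Losses for return distributions. Errors are worst-case $W_1$ errors of risk minimizers over targets on the unit cube.*

### 4.2 Extension to Targets of Low Intrinsic Dimension

A nontrivial grid needs at least $2^d$ particles. Random labels allow any $N$ and exploit low-dimensional structure without being told where it lies. Let $\mathrm{err}_N(\nu)=\mathbb E\,W_1(\hat\nu_N,\nu)$, where $\hat\nu_N$ is the empirical law of $N$ independent samples from $\nu$.

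**Theorem 2.** *Fix $\nu$ supported in a cube of side $D$, and let $\lambda>0$. Take $u_i=\lambda V_i$, where $V_1,\dots,V_N$ are independent and uniform on $[-\frac12,\frac12]^d$. Then*

$$\mathbb E\,\Delta(\nu)\le d\sqrt{2D\,\mathrm{err}_N(\nu)}+\frac{dD}{\lambda}.$$

*If $\nu$ is also supported on a compact smooth submanifold of dimension $k\ge5$, then $\mathbb E\,\Delta(\nu)\le CN^{-1/k}+dD/\lambda$. Here $C$ depends only on the manifold, $d$ and $D$.*

The proof is in Appendix C. As an example, let $k>2$ and suppose that for every $\delta\le D$ the support is covered by $O((D/\delta)^k)$ sets of diameter $\delta$. Then $\mathrm{err}_N(\nu)=O(DN^{-1/k})$ [20]. For $\lambda\ge N^{1/(2k)}$, the minimizing particles have expected error $O(dDN^{-1/(2k)})$. The ambient dimension has left the exponent.

### 4.3 Algorithm and Finite-sample Guarantee

Let $\phi(x)$ be a feature vector with $|\phi(x)|\le1$. A weight matrix $w$ gives particles and offsets $(\theta^w(x),b^w(x))=w\phi(x)$, and hence laws $\eta_w(x)=\mu_{\theta^w(x)}$. The weights range over a compact convex set $\mathcal C$ of Frobenius diameter at most $B$, on which all particles lie in $[0,H]^d$. Let $\rho$ be a stationary distribution of the chain $x\to x'$.

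> **Algorithm 1: Tilted Wasserstein TD learning**
>
> Start from any $w_0\in\mathcal C$. For $t=0,\dots,T-1$, set $w=w_t$ and repeat steps 1–3 a total of $n$ times.
>
> 1. Draw a fresh $x\sim\rho$, a transition $(r,x')$ from $x$, and a uniform index $J$.
> 2. Form the target $y=r+\gamma\,\theta^{w_t}_J(x')$.
> 3. Take a subgradient step on $w\mapsto L(w\phi(x);y)$ with step size $B/\sqrt{2n}$, and project onto $\mathcal C$.
>
> Let $w_{t+1}$ be the average of the $n$ points at which subgradients were taken.

In the tabular case, step 3 finds the maximizing index in (2), moves one coordinate of that particle toward $y$, and raises its offset relative to the others.

Put $\overline W_1(\eta,\eta')=\mathbb E_{x\sim\rho}W_1(\eta(x),\eta'(x))$. The approximation error of the model class is

$$\varepsilon_{\rm app}=\sup_{w'\in\mathcal C}\ \min_{w\in\mathcal C}\ \mathbb E_{x\sim\rho}\,\mathcal E_{(\mathfrak T^\pi\eta_{w'})(x)}\big(w\phi(x)\big).$$

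**Theorem 3.** *With the grid labels of Theorem 1 and the subgradients of Proposition 1(a), Algorithm 1 satisfies*

$$\mathbb E\,\overline W_1(\eta_{w_T},\eta^\pi)\le\gamma^TH+H\Big(dHN^{-1/d}+\varepsilon_{\rm app}+B\sqrt{2/n}\Big).$$

*In the tabular case, take one-hot features, $s=1$, and the constraints $\theta_i(x)\in[0,H]^d$ and $b_i(x)\in[0,dmH]$. Let $B$ be the diameter of this set. Then the bound holds without $\varepsilon_{\rm app}$. It is at most $3dH^2N^{-1/d}$ once $T\ge H\log m$ and $n\ge4|\mathcal X|Nm^4$.*

The proof is in Appendix D. For $d=1$, the error $O(H^2/N)$ has the order of the known bound for quantile TD fixed points [5].

**Remark: Entropic Regularization.** As in Sinkhorn methods, one can replace the maximum in (2) by $\varepsilon\log\sum_i\exp(\cdot/\varepsilon)$. The new loss is convex and lies between $L$ and $L+\varepsilon\log N$. It therefore satisfies (4) with the additional term $\varepsilon\log N$.

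## 5 Separable Losses Fail in Two or More Dimensions

The scalar quantile loss has the form $\sum_i\ell_i(y-\theta_i)$, with each $\ell_i$ convex and homogeneous. The loss in Corollary 1 is also a convex homogeneous function of the residuals, but it is not a sum over particles. This difference cannot be removed.

**Theorem 4.** *Let $d\ge2$ and $q\ge1$. There is $c=c(d,q)>0$ with the following property. For any $N$, let $\ell_1,\dots,\ell_N:\mathbb R^d\to\mathbb R$ be convex, positively homogeneous of degree $q$, and positive away from the origin. Then there is a law $\nu$ on $[0,1]^d$, with a continuous density between $1/3$ and $3$, such that*

$$W_1(\mu_\theta,\nu)\ge c\qquad\text{for every choice of }\ \theta_i\in\arg\min_x\ \mathbb E_{Y\sim\nu}\,\ell_i(Y-x).$$

*Proof Sketch.* The second derivative of the scalar quantile loss is a point mass at the origin, so a quantile responds to the density at its own location. For $d\ge2$, homogeneity spreads the Hessian along rays. A high-frequency ripple in the density cancels along most rays, so the minimizers do not follow it.

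The difficulty is to make this uniform over arbitrarily anisotropic losses. We write the ripple as a derivative in the flattest direction of the loss, plus a very small remainder. The derivative barely moves the minimizer, whatever the anisotropy. The remainder is hidden by randomizing the base density. See Appendix E.

## 6 Conclusion, Limitations and Future Work

A convex, scale-free, one-sample loss can fit particles to any bounded multi-dimensional law at the optimal $W_1$ rate. Among positive convex homogeneous losses of the residuals, a separable one can do so only in dimension one.

**Limitations.** The function $\mathcal U_\nu$ is an upper bound on $W_1$ that is nearly tight at its minimizers. It need not estimate $W_1$ elsewhere. Theorem 3 covers policy evaluation with independent samples and a target network, and its sample size is not claimed to be optimal. Theorem 4 does not cover losses with a built-in length scale or with auxiliary variables. We report no experiments.

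**Future work.** It remains to decide whether the factor $d$ in Theorem 1 and the square root in Theorem 2 are needed, and whether the target network can be removed.

# Appendix

## A Proof of Proposition 1

**(a)** Since $\|z\|=\max_{j,\pm}(\pm z_j)$, the loss is a maximum of affine functions of $(\theta,b)$. The gradient of the piece $(i,j,\pm)$ has a single entry $\mp1$ in the $\theta$-block. In the $b$-block, it has entry $1/N-1$ at position $i$ and $1/N$ elsewhere. Its squared norm is $2-1/N$.

Put $g_i=\langle u_i,y\rangle-b_i$. The loss dominates both $\frac1N\sum_i\|y-\theta_i\|$ and $\max_ig_i-\frac1N\sum_ig_i$. It is unchanged when a constant is added to all offsets. The risk is therefore coercive on the subspace $\sum_ib_i=0$ and attains its minimum.

**(b)** Both $\|y-\theta_i\|$ and $g_i$ are multiplied by $a$.

**(c)** Apply (1) with the finite index set in the role of $K$ and with $b$ in the role of $\psi$.

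**(d)** Insert into (3) a coupling that attains $\mathrm{MC}(\mu_u,\nu)$. This gives $\mathcal U_\nu(\theta,b)\ge\mathbb E\|Y-\theta_I\|\ge W_1(\mu_\theta,\nu)$. ∎

All our upper bounds on $\Delta$ come from the following lemma.

**Lemma 1.** *Let $\nu$ be supported in a cube $K$. Let $\psi\in C(K)$, and set $\varphi(u)=\max_{y\in K}\{\langle u,y\rangle-\psi(y)\}$ for $u\in\mathbb R^d$. If*

$$b_i\ge\max_{j,\pm}\big\{\varphi(u_i\pm e_j)\mp\theta_{ij}\big\}\quad\text{for all }i,\tag{5}$$

*then $\mathcal U_\nu(\theta,b)\le\int\psi\,d\nu+\frac1N\sum_ib_i-\mathrm{MC}(\mu_u,\nu)$.*

*Proof.* For $y\in K$ and every $i$,

$$\|y-\theta_i\|+\langle u_i,y\rangle-\psi(y)=\max_{j,\pm}\big\{\langle u_i\pm e_j,y\rangle-\psi(y)\mp\theta_{ij}\big\}\le b_i.$$

So the maximum in the definition of $\mathcal U_\nu$ is at most $\psi(Y)$. ∎

The function $\varphi$ is convex. Its difference quotients in direction $e_j$ lie in the projection of $K$ onto the $j$th axis.

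## B Proofs of Theorem 1 and Corollary 1

### B.1 Upper Bound

Let $K$ be the cube and $\mathcal I=\{0,\dots,m-1\}^d$. By (1), choose $\psi$ so that

$$\mathrm{MC}(\mu_u,\nu)=\int\psi\,d\nu+\frac1N\sum_{i\in\mathcal I}\varphi(u_i).\tag{6}$$

For all $i\in\mathbb Z^d$, put $u_i=si$ and define

$$\theta_{ij}=\frac{\varphi(u_i+se_j)-\varphi(u_i)}{s},\qquad\epsilon_i=\sum_{j=1}^d\big(\theta_{ij}-\theta_{i-e_j,\,j}\big).$$

Then $\theta_i\in K$, and every summand of $\epsilon_i$ is nonnegative by convexity. Since $s\ge1$, convexity also gives

$$\varphi(u_i+e_j)-\varphi(u_i)\le\theta_{ij},\qquad\varphi(u_i)-\varphi(u_i-e_j)\ge\theta_{i-e_j,\,j}.$$

Hence $b_i=\varphi(u_i)+\epsilon_i$ satisfies (5). Lemma 1 and (6) yield $\mathcal U_\nu(\theta,b)\le\frac1N\sum_{i\in\mathcal I}\epsilon_i$.

For each $j$, the grid splits into $m^{d-1}$ lines in direction $e_j$. Along each line, the terms $\theta_{ij}-\theta_{i-e_j,j}$ telescope to at most $D$. Therefore

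$$\Delta(\nu)\le\frac1N\sum_{i\in\mathcal I}\epsilon_i\le\frac{d\,m^{d-1}D}{m^d}=dDN^{-1/d}.$$

Proposition 1(d) now gives (4).

### B.2 Lower Bound

Let $Y$ be uniform on the cube and $t_0=DN^{-1/d}/2$. The probability that $Y$ lies within distance $t$ of one of $N$ given points is at most $(t/t_0)^d$. Every transport to those points thus costs at least

$$\int_0^{t_0}\big(1-(t/t_0)^d\big)\,dt=\frac{d}{d+1}\,t_0\ge\frac{t_0}{2}.\qquad∎$$

### B.3 Proof of Corollary 1

The quantity $\langle u_i,y\rangle-b_i(\theta)$ is $s$ times the sum of $(y-\theta_k)_j$ along the path to $i$. So the loss is a convex, positively homogeneous function of the residuals. It dominates their average norm, and hence is positive away from zero.

By Proposition 1(d), it suffices to find $\theta'$ with $\mathcal U_\nu(\theta',b(\theta'))\le2dD/m$. Keep $\varphi,\theta,\epsilon$ from B.1. For $a\in\mathbb R^{\mathcal I}$, let

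$$(Qa)_i=\frac1s\Big(a_i+\sum_{j:\ i+e_j\in\mathcal I}a_{i+e_j}\Big).$$

The matrix $Q$ is nonnegative, with column sums at most $(d+1)/s=1/2$. Thus $a=\sum_{l\ge0}Q^l\epsilon$ is nonnegative, solves $a=\epsilon+Qa$, and satisfies $\sum_ia_i\le2\sum_i\epsilon_i$.

Set $b'_i=\varphi(u_i)+a_i$. Define $\theta'_{ij}=(b'_{i+e_j}-b'_i)/s$ when $i+e_j\in\mathcal I$, and $\theta'_{ij}=\theta_{ij}$ otherwise. Then $\|\theta'_i-\theta_i\|\le(Qa)_i$. The right side of (5) is 1-Lipschitz in $\theta_i$, so at $\theta'$ it is at most

$$\varphi(u_i)+\epsilon_i+(Qa)_i=b'_i.$$

Lemma 1 and (6) give $\mathcal U_\nu(\theta',b')\le\frac1N\sum_ia_i\le2dD/m$. Finally, $b_i(\theta')=b'_i-b'_0$, and a common shift of the offsets does not change $\mathcal U_\nu$. ∎

## C Proof of Theorem 2

Let $\sigma$ be uniform on $[-\frac12,\frac12]^d$, and let $\Delta_t$ denote $\Delta(\nu)$ for the labels $tV_i$. Every coupling satisfies $\mathbb E\langle V_I,Y\rangle\le\mathrm{MC}(\mu_V,\nu)$, where the labels are held fixed. So (3) shows that $\Delta_t$ is nonincreasing in $t$.

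By (1), choose $\psi$ with $\mathrm{MC}(\sigma,\nu)=\int\psi\,d\nu+\int\varphi\,d\sigma$. Set

$$\beta=\mathrm{MC}(\sigma,\nu)-\mathbb E\,\mathrm{MC}(\mu_V,\nu).$$

Using the same $\psi$ in (1) for $\mu_V$ shows that $\beta\ge0$.

**A Bound in Terms of $\beta$.** We apply Lemma 1 to $t\psi$, whose conjugate is $t\varphi(\cdot/t)$. Let $\theta_i$ be a subgradient of $\varphi$ at $V_i$. The $2d$ numbers

$$t\varphi(V_i\pm e_j/t)-t\varphi(V_i)\mp\theta_{ij}$$

are nonnegative, so their maximum is at most their sum. Thus (5) holds with

$$b_i=t\varphi(V_i)+t\sum_j\big[\varphi(V_i+e_j/t)+\varphi(V_i-e_j/t)-2\varphi(V_i)\big].$$

If $g$ is convex on $\mathbb R$ and its slopes lie in an interval of length $D$, then

$$\int_{\mathbb R}\big[g(x+h)+g(x-h)-2g(x)\big]\,dx=h^2g''(\mathbb R)\le h^2D,$$

and the integrand is nonnegative. Each bracket in $b_i$ therefore has expectation at most $D/t^2$. Lemma 1 gives $\mathbb E\Delta_t\le t\beta+dD/t$.

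Choose $t$ by $1/t=1/\lambda+\sqrt{\beta/(dD)}$. Then $t\le\lambda$, and

$$\mathbb E\Delta_\lambda\le\mathbb E\Delta_t\le2\sqrt{dD\beta}+dD/\lambda.\tag{7}$$

**General Targets.** Draw the pairs $(V_i,Y_i)$ independently from a coupling that attains $\mathrm{MC}(\sigma,\nu)$. Each $V_i$ has $\ell_1$ norm at most $d/2$. Transporting $\mu_Y$ optimally to $\nu$ therefore gives

$$\mathrm{MC}(\mu_V,\nu)\ge\frac1N\sum_i\langle V_i,Y_i\rangle-\frac d2\,W_1(\mu_Y,\nu).$$

Taking expectations yields $\beta\le\frac d2\mathrm{err}_N(\nu)$. With (7), this proves the first claim.

**Manifolds.** We use the lower complexity adaptation theorem of [19]. Consider a smooth cost and two compactly supported laws, one of which lies on a compact smooth manifold of dimension $k\ge5$. Replacing either law by its $N$-sample empirical measure changes the optimal transport cost by $O(N^{-2/k})$ in expected absolute value. For the cost $-\langle v,y\rangle$, this gives $\beta=O(N^{-2/k})$. The second claim follows from (7). ∎

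## D Proof of Theorem 3

Condition on $w_t$ and write $\nu_x=(\mathfrak T^\pi\eta_{w_t})(x)$. This law is supported in $[0,H]^d$, and it is the conditional law of the target $y$ given $x$. The inner loop is therefore projected stochastic subgradient descent on the convex function

$$f(w)=\mathbb E_{x\sim\rho}\,\mathcal U_{\nu_x}(w\phi(x)).$$

The stochastic subgradients are unbiased and have norm at most $\sqrt2$. With step size $\alpha=B/\sqrt{2n}$, the standard bound for averaged iterates [21] reads

$$\mathbb Ef(w_{t+1})-\min_{\mathcal C}f\le\frac{B^2}{2\alpha n}+\alpha=B\sqrt{2/n}.$$

Theorem 1 gives $\min_{\mathcal C}f\le dH/m+\varepsilon_{\rm app}$. Proposition 1(d) gives $\overline W_1(\eta_{w_{t+1}},\mathfrak T^\pi\eta_{w_t})\le f(w_{t+1})$.

Couple two Bellman targets through the same transition, and couple their next-state laws optimally. This shows that

$$W_1\big((\mathfrak T^\pi\eta)(x),(\mathfrak T^\pi\eta')(x)\big)\le\gamma\,\mathbb E\big[W_1(\eta(x'),\eta'(x'))\mid x\big].$$

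Since $\rho$ is stationary, $\mathfrak T^\pi$ is a $\gamma$-contraction in $\overline W_1$. The errors $E_t=\mathbb E\,\overline W_1(\eta_{w_t},\eta^\pi)$ thus satisfy $E_0\le H$ and

$$E_{t+1}\le\gamma E_t+dH/m+\varepsilon_{\rm app}+B\sqrt{2/n}.$$

Iterating proves the first claim.

In the tabular case, use the parameters of B.1 at each $x$, with $\varphi(0)$ subtracted from all offsets. The particles lie in $[0,H]^d$. The offsets $\varphi(u_i)-\varphi(0)+\epsilon_i$ lie between $0$ and $d(m-1)H+dH=dmH$. These parameters are feasible, so $\min_{\mathcal C}f\le dH/m$.

Moreover, $B^2\le2|\mathcal X|Nd^2m^2H^2$. The conditions on $n$ and $T$ give $B\sqrt{2/n}\le dH/m$ and $\gamma^T\le1/m$. The total is at most $3dH^2/m$. ∎

## E Proof of Theorem 4

### E.1 Random Targets

Let $\Omega=[0,1]^d$ and $\Omega_\delta=[\delta,1-\delta]^d$ for $0<\delta<1/4$. Let $\mathcal D$ be the set of continuous functions $p:\Omega\to[\frac12,\frac32]$, extended by zero outside $\Omega$. The law $\nu_p$ with density proportional to $p$ has density between $1/3$ and $3$.

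For a loss $\ell$ as in the theorem, put

$$F_p(x)=\int\ell(z)\,p(x+z)\,dz.$$

This is a positive multiple of the risk under $\nu_p$. It is convex, coercive and continuously differentiable. Let $\Gamma(p)$ be its minimizer of least Euclidean norm. The map $\Gamma$ is Borel: it is the limit, as $\varepsilon\downarrow0$, of the minimizers of $F_p+\varepsilon|\cdot|^2$, and these are continuous in $p$.

**The Base Density.** Let $(f_n)$ be the real trigonometric system on $\Omega$, with $\sup|f_n|=1$, and write $|n|$ for the length of the frequency of $f_n$. Choose $a_n$ proportional to $(1+|n|)^{-d-1}$, with $\sum_na_n=1/4$. Let $\zeta_n$ be independent and uniform on $[-1,1]$, and set

$$P=1+\sum_na_n\zeta_nf_n.$$

**The Ripple.** Fix a smooth function $\chi$ supported in the interior of $\Omega$, with $0\le\chi\le1$ and $\int\chi\ge1/2$. Let $\omega$ be uniform on the sphere of radius $k\ge1$ and independent of $P$. Set

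$$g_\omega(x)=\cos\langle\omega,x\rangle,\qquad\xi_\omega=\tfrac14\chi g_\omega.$$

Both $P$ and $P+\xi_\omega$ belong to $\mathcal D$.

### E.2 A Single Particle Does Not Follow the Ripple

**Lemma 2.** *There is $C=C(d,q,\delta)$, independent of $\ell$ and $k$, such that*

$$\big|\mathbb E\,g_\omega(\Gamma(P+\xi_\omega))-\mathbb E\,g_\omega(\Gamma(P))\big|\le2\Pr\big(\Gamma(P)\notin\Omega_\delta\big)+Ck^{-1/8}.$$

*Proof.* All constants below depend only on $d,q,\delta$. By enlarging $C$, we may assume that $k$ exceeds any such constant.

**Step 1: The Hessian.** The distributional Hessian $M$ of $\ell$ is a Radon measure with positive semidefinite matrix values. Homogeneity gives $M(tE)=t^{d+q-2}M(E)$ for $t>0$. The exponent is positive, so $M$ has no mass at the origin. In polar coordinates $z=r\vartheta$, it therefore has the form

$$M(dz)=r^{d+q-3}\,dr\ \mathsf M(d\vartheta)$$

for a finite positive semidefinite measure $\mathsf M$ on the unit sphere.

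Let $A$ be the total mass of $\mathsf M$. This matrix is positive definite. Indeed, if $z^\top Az=0$ for some $z\ne0$, then $\ell$ is affine on every line parallel to $z$. This gives $\ell(z)+\ell(-z)=0$, contradicting positivity.

Write $|z|_A^2=z^\top Az$. Let $\Lambda$ be the least eigenvalue of $A$, with unit eigenvector $v$. Then

$$\varsigma(d\vartheta)=v^\top\mathsf M(d\vartheta)\,v/\Lambda$$

is a probability measure on the sphere. Both $v$ and $\varsigma$ depend only on $\ell$.

For $p\in\mathcal D$, in the sense of distributions on the interior of $\Omega_{\delta/2}$,

$$\nabla^2F_p(x)=\int p(x+z)\,M(dz)\succeq\tfrac12M\big(\{|z|\le\delta/2\}\big)=\kappa A,\tag{8}$$

where $\kappa=\kappa(d,q,\delta)>0$. Since $\delta$ can be arbitrarily small, a minimizer of $F_p$ in the interior of $\Omega$ is its only minimizer.

**Step 2: Splitting the Ripple.** Call $\omega$ *good* if

$$|\langle\omega,v\rangle|\ge k^{7/8}\qquad\text{and}\qquad\int\frac{\varsigma(d\vartheta)}{(1+|\langle\omega,\vartheta\rangle|)^2}\le k^{-1/2}.$$

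For each unit vector $\vartheta$, we have $\Pr(|\langle\omega,\vartheta\rangle|\le t)\le Ct/k$. Consequently $\mathbb E(1+|\langle\omega,\vartheta\rangle|)^{-2}\le C/k$. By Markov's inequality, $\omega$ is good with probability at least $1-Ck^{-1/8}$.

Fix a good $\omega$. Put $\alpha=\mathrm i\langle\omega,v\rangle$ and $J=4d+6$, and define

$$h=\tfrac14\operatorname{Re}\Big[e^{\mathrm i\langle\omega,x\rangle}\sum_{l=0}^{J-1}\frac{(-1)^l\,\partial_v^l\chi}{\alpha^{l+1}}\Big],\qquad R=\tfrac14\operatorname{Re}\Big[e^{\mathrm i\langle\omega,x\rangle}\frac{(-1)^J\,\partial_v^J\chi}{\alpha^J}\Big].$$

Differentiating $h$ gives a telescoping sum, and

$$\xi_\omega=\partial_vh+R.$$

Both $h$ and $R$ are smooth and supported in the interior of $\Omega$. The sum that multiplies the exponential in $h$ has $C^1$ norm at most $Ck^{-7/8}$. Also,

$$\|R\|_{C^{2d+2}}\le Ck^{2d+2-7J/8}\le C/k.\tag{9}$$

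For large $k$, the functions $p_0=P+R$ and $p_1=P+\xi_\omega=p_0+\partial_vh$ both belong to $\mathcal D$.

**Step 3: The Derivative Barely Moves the Minimizer.** Suppose that $x_0=\Gamma(p_0)\in\Omega_\delta$. Since $\nabla F_{p_0}(x_0)=0$, integration by parts gives

$$\nabla F_{p_1}(x_0)=\int h(x_0+z)\,M(dz)\,v=\int G(\vartheta)\,\mathsf M(d\vartheta)\,v,$$

where

$$G(\vartheta)=\int_0^{\sqrt d}r^{d+q-3}\,h(x_0+r\vartheta)\,dr.$$

Because $d+q-3\ge0$, the weight is bounded and has bounded variation on this interval. Integrate by parts once in $r$, or use the trivial bound when $|\langle\omega,\vartheta\rangle|\le1$. This gives

$$|G(\vartheta)|\le\frac{Ck^{-7/8}}{1+|\langle\omega,\vartheta\rangle|}.$$

As $\omega$ is good, $(\int G^2\,d\varsigma)^{1/2}\le S$, where $S=Ck^{-9/8}$. The Cauchy–Schwarz inequality for the positive semidefinite measure $\mathsf M$ now yields

$$|\langle\nabla F_{p_1}(x_0),z\rangle|\le\sqrt\Lambda\,S\,|z|_A\qquad\text{for all }z.$$

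Take any $z$ with $|z|=2S/\kappa$, which is less than $\delta/2$ for large $k$. By (8) and $|z|_A\ge\sqrt\Lambda\,|z|$,

$$\langle\nabla F_{p_1}(x_0+z),z\rangle\ge|z|_A\big(\kappa|z|_A-\sqrt\Lambda\,S\big)>0.$$

By convexity, every minimizer of $F_{p_1}$ lies within Euclidean distance $2S/\kappa$ of $x_0$. This radius does not depend on $A$. Since $g_\omega$ is $k$-Lipschitz for the Euclidean norm,

$$|g_\omega(\Gamma(p_1))-g_\omega(\Gamma(p_0))|\le Ck^{-1/8}\qquad\text{whenever }\Gamma(p_0)\in\Omega_\delta.\tag{10}$$

**Step 4: The Random Density Hides the Remainder.** Expand $R=\sum_nc_nf_n$. By (9), $|c_n|\le Ck^{-1}(1+|n|)^{-2d-2}$. Adding $R$ to $P$ shifts each $\zeta_n$ by $c_n/a_n$. The total variation distance between the laws of $p_0$ and $P$ is therefore at most

$$\sum_n\frac{|c_n|}{2a_n}\le\frac Ck.$$

Take expectations over $P$, using (10) when $\Gamma(p_0)\in\Omega_\delta$ and the bound $2$ otherwise. Then replace $p_0$ by $P$, both in $\mathbb E\,g_\omega(\Gamma(p_0))$ and in $\Pr(\Gamma(p_0)\notin\Omega_\delta)$, at a cost of $C/k$. This proves the lemma conditionally on each good $\omega$. The remaining $\omega$ contribute at most $Ck^{-1/8}$. ∎

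### E.3 Completing the Proof

Suppose that every $p\in\mathcal D$ admits minimizers $\theta_1,\dots,\theta_N$ with $W_1(\mu_\theta,\nu_p)<c$. We derive a contradiction for a sufficiently small $c=c(d,q)$. Let $\Gamma_i$ be the map associated with $\ell_i$.

The law $\nu_p$ puts mass at most $12d\delta$ outside $\Omega_{2\delta}$. Moving mass from $\Omega_{2\delta}$ to the complement of $\Omega_\delta$ costs at least $\delta$ per unit. So the fraction of particles outside $\Omega_\delta$ is at most

$$\epsilon=12d\delta+c/\delta.$$

Every other particle equals $\Gamma_i(p)$, by the uniqueness noted after (8). Since $g_\omega$ is $\sqrt d\,k$-Lipschitz for the maximum norm,

$$\Big|\frac1N\sum_ig_\omega(\Gamma_i(p))-\int g_\omega\,d\nu_p\Big|\le2\epsilon+\sqrt d\,kc.$$

Apply this to $P$ and to $P+\xi_\omega$, and average Lemma 2 over $i$. We obtain

$$\Big|\mathbb E\int g_\omega\,d\big(\nu_{P+\xi_\omega}-\nu_P\big)\Big|\le72d\delta+Ck^{-1/8}+\Big(\frac6\delta+2\sqrt d\,k\Big)c.\tag{11}$$

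The left side depends only on $d$ and $k$. By the Riemann–Lebesgue lemma and dominated convergence, as $k\to\infty$ it tends to

$$\mathbb E\,\frac{\int\chi}{8\int P}\ge\frac1{20}.$$

First choose $\delta$ with $72d\delta\le1/100$. Next choose $k$ so that $Ck^{-1/8}\le1/100$ and the left side of (11) is at least $4/100$. Finally choose $c$ so that the last term of (11) is at most $1/100$. These choices depend only on $d$ and $q$, and (11) becomes $4/100\le3/100$, a contradiction. ∎
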